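# When information bounds production: finite-time laws and counterexamples for replicators in flow reactors

Claude

*Autonomous unpublished manuscript*

## Abstract

Piñero et al. showed that side information raises the productivity of replicators in a flow reactor in proportion to a mutual information. Their derivation requires elementary first-order growth and relaxation to a single winner. Here we ask what survives without these assumptions. We study deterministic, well-mixed reactors with one reactant, a fixed environment during each run, and total solute at the feed concentration $\mu$. We prove that $I$ nats of information raise production per run by at most $\mu(I+2.57\sqrt I)$, for any duration, any number of species and any rate constants. This holds for two families of kinetics that are first order in the reactant: cross-catalytic networks and self-limiting replicators. A version with explicit saturation corrections covers Monod and other smooth concave uptake laws. The leading coefficient is optimal, and the square root cannot be dropped: for elementary replicators, a linear bound holds with two species and fails with three. Finally, one bit can have unbounded value with non-concave uptake, superlinear autocatalysis, two reactants, or conversion through unseeded intermediates. For exponential replicators sharing a smooth uptake law of positive slope, concavity is therefore necessary and sufficient for a bit to have bounded value.

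## Introduction

A correlation between a population and its environment matters only if it changes what the population can do. For populations that grow without limit, the benefit is well understood. Kelly identified it with mutual information in an idealized betting game [1], and Barron and Cover proved that mutual information remains an upper bound for arbitrary payoffs [2]. Their theorem is the reason that the "fitness value of information" can be discussed without knowing the details of an organism [3,4].

Replicators in a pond or a chemostat compete for a depletable resource. Their abundances are nonlinear in the inoculum, so the Barron–Cover argument does not apply. Piñero, Sowinski, Ghoshal, Frank and Kolchinsky [5] nevertheless found a counterpart of Kelly's formula in this setting: the productivity gained from side information equals a mutual information times an effective temperature. They assumed one reactant, first-order growth, no exchange during growth, and complete relaxation to one winner. They left open what happens when these assumptions are removed.

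This question decides whether their result is a law of replicator chemistry or a feature of one solvable model. Production grows with the length of a run, and a small change in the inoculum can affect the whole run. It is not evident that a bit should have bounded value at all.

In this paper, we prove a counterpart of the Barron–Cover theorem for three families of single-reactant kinetics. Between them, they allow incomplete relaxation, coexistence, mutation, reversibility, degradation, product inhibition and saturating uptake. For the two families that are first order in the reactant, the underlying principle is simple: *diluting an inoculum by a factor $e$, and adding anything else to it, wastes no more reactant than prolonging the original run by one residence time.*

We then locate the limits of the law. Strict proportionality between information and production already fails with three elementary replicators. In four natural extensions of our families, the value of a single bit is unbounded. We finish by applying the bounds to the photocatalytic replicators considered in Ref. [5].

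## Results

### Theoretical results

Table I lists the notation. Information is measured in nats, and all proofs are given in the Methods.

| Quantity | Symbol | Units |
|---|---|---|
| Feed and reactor concentrations of reactant | $\mu,\ a$ | C |
| Replicator concentrations and their total | $x_i,\ X$ | C |
| Largest admissible inoculum | $X_0$ | C |
| Dilution rate and duration of a run | $\phi,\ \tau$ | T⁻¹, T |
| Production and unused reactant per run | $J,\ U$ | C |
| Gain per run from side information | $G$ | C |
| Saturation constant | $K$ | C |
| Value of one nat | $w_\varepsilon,\ \Theta$ | C |

**Table I.** C denotes mass concentration and T denotes time.

#### Setup

A well-mixed reactor contains finitely many replicator species and one reactant. The reactions conserve mass. As in Ref. [5], the total solute starts at the feed concentration and therefore stays there, so $a=\mu-X$ at all times. We consider three families of deterministic kinetics.

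**A. Cross-catalytic networks.** For any matrix $W$ with nonnegative entries,
$$\dot x_i=a\sum_jW_{ij}x_j-\phi x_i. \tag{1}$$
This includes quasispecies with arbitrary mutation patterns [6]. We call the system *elementary* if $W$ is diagonal, with entries $\eta_i$. The elementary case is the model of Ref. [5].

**B. Self-limiting replicators.** For any $\eta_i\ge0$,
$$\dot x_i=\eta_i\,a\,h_i(x_i)-d_i(x_i)-\phi x_i. \tag{2}$$
Here $h_i$ and $d_i$ are nonnegative Lipschitz functions with $d_i(0)=0$. For $x>0$, we require that $h_i(x)/x$ be positive and nonincreasing, and that $d_i(x)/x$ be nondecreasing. This allows uncatalyzed formation, degradation to reactant, reverse autocatalysis, and the product inhibition that causes parabolic growth [7].

**C. Saturating uptake.** For any degradation rates $\kappa_i\ge0$,
$$\dot x_i=[f_i(a)-\kappa_i-\phi]\,x_i. \tag{3}$$
Each $f_i$ is continuously differentiable, nondecreasing and concave, with $f_i(0)=0$. Saturation is measured by a constant $K\in(0,\infty]$ such that
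$$f_i(b)-f_i(a)\le f_i'(b)\,(b-a)\Big(1+\frac{b-a}{K}\Big),\qquad 0\le a\le b\le\mu. \tag{4}$$
For the Monod chemostat [8], one can take $K$ to be the smallest half-saturation constant. Any twice continuously differentiable concave law with $f_i'(\mu)>0$ satisfies Eq. (4) whenever $K\le 2f_i'(\mu)/\max|f_i''|$.

For families A and B we may take $K=\infty$. In all cases, we write
$$\Theta:=\mu\,(1+\mu/K).$$

#### Production and the cost of hedging

Consider a run that starts from the inoculum $\boldsymbol x$, whose total concentration is at most $X_0\le\mu$. Its production and its unused reactant are
$$J(\boldsymbol x)=\phi\int_0^\tau X\,dt,\qquad U(\tau)=\phi\int_0^\tau a\,dt=\phi\mu\tau-J(\boldsymbol x).$$

A population that does not know the environment can hedge by mixing several inocula. The appropriate inoculum is then diluted, and it must also compete with the others. The following lemma controls both effects.

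**Lemma 1 (cost of hedging).** *Consider two runs of the same system in family A, B or C. Suppose that $\hat x_i(0)\ge e^{-c}x_i(0)$ for all $i$, where $c\ge0$. Then, for every $\tau$,*
$$\hat U(\tau)\le U(\tau+c/\phi)+\frac{c\mu^2+\Theta X_0}{K}. \tag{5}$$

The last term vanishes when $K=\infty$, which gives the principle stated in the Introduction. Neither run needs to approach a steady state.

#### Fluctuating environments

The environment $E$ and the side information $Y$ take finitely many values, with joint distribution $p_{\varepsilon,y}$ and positive marginals. The environment is fixed during each run. It determines the kinetics, the dilution rate $\phi_\varepsilon$ and the duration $\tau_\varepsilon$.

A *strategy* assigns an inoculum $\boldsymbol x^y$ to each $y$. Inocula are chosen from a compact convex set $\mathcal X$ of vectors with total concentration at most $X_0$. We make no assumption about the process that prepares them. The gain over the best uninformed inoculum is
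$$G:=\sum_{\varepsilon,y}p_{\varepsilon,y}J_\varepsilon(\boldsymbol x^y)-\max_{\boldsymbol x\in\mathcal X}\sum_\varepsilon p_\varepsilon J_\varepsilon(\boldsymbol x). \tag{6}$$
If the reactor is open for a fraction $\alpha$ of the time and runs have mean duration $\bar\tau$, the gain in productivity is $\alpha G/\bar\tau$.

Given positive weights $w_\varepsilon$, define
$$\bar w:=\sum_\varepsilon p_\varepsilon w_\varepsilon,\qquad \pi_{\varepsilon,y}:=p_{\varepsilon,y}w_\varepsilon/\bar w.$$
We write $I$ and $I_\pi$ for the mutual information between $E$ and $Y$ under $p$ and $\pi$, respectively.

In this notation, Ref. [5] finds that the optimal gain for fully relaxed elementary systems with a fixed total inoculum is $\bar w\,I_\pi(R;Y)$. Here $R=r(E)$ is the winning species and $w_\varepsilon=\phi_\varepsilon/\eta_{r(\varepsilon)}$. Their effective temperature is $\Omega=\alpha\bar w/\bar\tau$.

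#### Information-theoretic production bounds

Let $\bar a_\varepsilon\le\mu$ be the *residual reactant* in environment $\varepsilon$. It is the supremum of $a(t)$ over $t\ge\tau_\varepsilon$ when the runs that occur ($p_{\varepsilon,y}>0$) are continued past their end. Our main result is the following.

**Theorem 1 (general bound).** *Suppose that the kinetics in each environment belongs to family A, B or C, with a common saturation constant $K$. For every strategy and all weights $w_\varepsilon\ge\bar a_\varepsilon+\mu^2/K$,*
$$G\le\bar w\,\min\Big\{H_\pi(Y),\ I_\pi+2.57\sqrt{I_\pi}\Big\}+\frac{\Theta X_0}{K}. \tag{7}$$
*The choice $w_\varepsilon=\Theta$, for which $\pi=p$, is always allowed. In particular, for families A and B,*
$$G\le\mu\,\big(I+2.57\sqrt I\,\big). \tag{8}$$
*For family A, we also have*
$$G\le\mu\,(I+2.13). \tag{9}$$

Equations (8) and (9) contain no rate constants, dilution rates, durations or species counts. To leading order at large $I$, one nat is worth at most one reactor volume of feed.

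Equation (7) also identifies the effective temperature. In a relaxed elementary system whose runs contain the winner, $\bar a_\varepsilon=\phi_\varepsilon/\eta_{r(\varepsilon)}$. The weights of Ref. [5] are thus residual reactant concentrations, and in this form they remain meaningful when there is no winner.

#### Linearity and sharpness

It is natural to suspect that the square root in Theorem 1 comes from the proof. The next result shows that it is real.

**Theorem 2 (linearity and sharpness).**

*(a) Consider an elementary system whose inocula all have the same total concentration. Suppose that in each environment the rate constants take at most two values, the larger being $\eta_\varepsilon>0$. With $w_\varepsilon=\phi_\varepsilon/\eta_\varepsilon$, we have $G\le\bar wI_\pi$ for all durations.*

*(b) There is an elementary system with three species and two environments, a distribution of $E$, and a constant $c_0>0$ with the following property. For every $u\in(0,\tfrac12]$, some binary $Y$ and some strategy give $G\ge c_0u$, while $I_\pi\le4u^2$ for every choice of weights.*

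*(c) Fix $\mu$, $K\in(0,\infty]$ and $n\ge2$. For every $\Theta'<\Theta$, there is a Monod system with half-saturation constant $K$ (an elementary system if $K=\infty$) and a strategy with $I=\ln n$ and $G\ge\Theta'I$. The inoculum $X_0$ can be taken arbitrarily small.*

Part (a) extends the law of Ref. [5], as an inequality, to arbitrarily short runs. It covers every two-species elementary system with a fixed total inoculum. Part (b) shows that with three species there may be no finite temperature at which a linear bound holds. Part (c) shows that the universal coefficient $\Theta$ cannot be reduced.

#### Chemistries in which one bit has unbounded value

For fixed $\mu$ and $K$, Theorem 1 bounds the value of a bit by a constant. Each of its main kinetic restrictions is needed for this conclusion.

**Theorem 3 (failure of the bound).** *In each of the following classes, $G$ can be arbitrarily large, although the feed and dilution rate are fixed and $Y$ is a single fair bit.*

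*(a) Non-concave uptake: $\dot x_i=[\eta_if(a)-\phi]x_i$. Here $f$ is any given $C^2$ function on $[0,\mu]$ with $f(0)=0$ and $f'>0$ that is not concave.*

*(b) Superlinear autocatalysis: two species with $\dot x_i=\eta_i\,a\,x_i^{\ell}-\phi x_i$, for any given $\ell>1$.*

*(c) Two reactants: two species that replicate on them by first-order mass action.*

*(d) Direct conversion: elementary replicators with added first-order conversion reactions, where the products of conversion are excluded from the inocula.*

Combining Theorem 1 with part (a) gives an exact criterion.

**Corollary.** *Let $f$ be $C^2$ on $[0,\mu]$, with $f(0)=0$ and $f'>0$. The value of one bit is bounded, uniformly over all systems $\dot x_i=[\eta_if(a)-\phi]x_i$ and all durations, if and only if $f$ is concave.*

The reason is as follows. A rare superior replicator invades at a speed set by the reactant that its competitors leave unused. With concave uptake, a more efficient competitor slows the invasion, but it saves enough reactant to pay for the delay. With convex uptake it does not, so including the wrong competitor imposes a loss throughout the invasion.

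### Application to a real-world system

Ref. [5] modeled two photocatalytic replicators of Liu et al. [9] under weak and strong light. In units where one concentration unit is 0.5 mM, the model has $\mu=2$ and $\phi=5$. The winning rate constants are $2.88$ and $11.2$, and weak light has probability $0.65$.

As in the theory of Ref. [5], we first neglect exchange during growth and take the total inoculum to be fixed. Theorem 2(a) then gives
$$G\le(0.65\ \mathrm{mM})\,I_\pi$$
for light phases of any length. An experimental test of the bound need not wait for competitive exclusion.

Ref. [5] also points out that exchange in the real system is probably too fast to neglect. Theorem 1 covers two of the proposed mechanisms separately, at any speed: cross-catalysis (family A), and degradation followed by re-formation (family B). In either case Eq. (8) holds with $\mu=1$ mM, and a one-bit memory yields at most $0.70$ mM per run. Direct interconversion of the two replicators is not covered.

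The bound can also be read in reverse. A measured gain certifies a minimum mutual information, with no need to fit rate constants. The proof of Theorem 1 shows that the uninformed control experiment only has to be optimized over mixtures of the informed inocula.

## Discussion

We have shown that information bounds production well beyond the setting in which Piñero et al. discovered the relationship. Complete relaxation and competitive exclusion are unnecessary. Our bounds rest on competition for one reactant with diminishing returns, and Theorem 3 shows how they can fail otherwise.

The closest earlier results are the identity of Ref. [5], from which we take the model and the reweighted distribution $\pi$, and the bounds for unlimited growth [1–4]. General bounds of order $\sqrt I$ are known for bounded or sub-Gaussian payoffs [10]. Applied with the available range of production, they carry a prefactor $\phi\mu\tau$. Theorem 1 removes this dependence on duration.

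Several ideas in the proofs have precedents. The logarithmic cost of initial rarity goes back to the substitutional load [11]. Lemma 1 has the form of a regret bound in prediction with expert advice, and Theorem 2(a) verifies the property known there as exponential concavity [12,13]. Here the aggregation is performed by the reactor itself. Theorem 2(b) uses the known fact that weak signals have first-order value when optimal decisions are tied [14]. What is new is that competition between three replicators creates such ties.

Lemma 2 below is an auxiliary one-shot coding estimate. Related bounds appear in Refs. [15,16], and have recently been sharpened [17–19]. We need a version that vanishes at zero information, so we give a short direct proof.

Some questions remain open. We do not claim that the constants $2.57$ and $2.13$, or the inoculum term in Eq. (7), are optimal. We have not treated arbitrary combinations of the three families within one environment. Theorem 3(d) uses long conversion chains, so a bound may still hold for small networks with direct exchange. Finally, our results are deterministic, and they do not account for the chance extinction of rare replicators.

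## Methods

In each environment, we measure time so that $\phi=1$. This leaves $J$ and $U$ unchanged and gives $\dot U=a$.

We will use the Donsker–Varadhan inequality, which here follows from Jensen's inequality. For any joint distribution $\pi$ and any function $g<\infty$ that is finite on its support,
$$\sum_{\varepsilon,y}\pi_{\varepsilon,y}\,g_{\varepsilon,y}\le I_\pi+\ln\sum_{\varepsilon,y}\pi_\varepsilon\pi_y\,e^{g_{\varepsilon,y}}. \tag{10}$$

### Derivation of the cost of hedging, Lemma 1

#### Family A

Equation (1) gives $\boldsymbol x(t)=e^{-t}e^{U(t)W}\boldsymbol x(0)$. Therefore
$$\dot U=\mu-e^{-t}M(U),\qquad M(s):=\sum_i\big[e^{sW}\boldsymbol x(0)\big]_i. \tag{11}$$
Since $W$ is nonnegative, $\hat M(s)\ge e^{-c}M(s)$ for $s\ge0$. Hence
$$\frac{d\hat U}{dt}\le\mu-e^{-(t+c)}M(\hat U).$$
The function $t\mapsto U(t+c)$ satisfies this relation with equality, and it starts from $U(c)\ge0=\hat U(0)$. Comparison for scalar differential equations gives $\hat U(\tau)\le U(\tau+c)$.

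#### Comparison argument for families B and C

Both families have the form
$$\dot x_i=f_i(a)h_i(x_i)-d_i(x_i)-x_i, \tag{12}$$
where $f_i$ satisfies the assumptions of family C and $h_i,d_i$ satisfy those of family B.

On $[-c,\tau]$, define the shifted run $\tilde a(s)=a(s+c)$, $\tilde x_i(s)=x_i(s+c)$. Extend the other run by setting $\hat a(s)=0$ for $s<0$. Let
$$b(s):=\max_{s\le r\le\tau}\hat a(r),\qquad Q(t):=\int_{-c}^t\Big[\hat a-\tilde a-\frac{(b-\hat a)^2}{K}\Big]ds.$$
The function $b$ is continuous and nonincreasing. We will show that $Q(\tau)\le0$.

Concavity gives $f_i(\tilde a)\le f_i(b)+f_i'(b)(\tilde a-b)$. Combining this with Eq. (4), applied to $\hat a\le b$, yields
$$f_i(\hat a)-f_i(\tilde a)\ge f_i'(b)\,\dot Q. \tag{13}$$

Suppose that $Q(\tau)>0$. Choose $\delta>0$ with $Q(\tau)>\delta(\tau+c)$, and let $t$ maximize $Q(s)-\delta(s+c)$ on $[-c,\tau]$. Since $Q\le0$ on $[-c,0]$, we have $t>0$. Maximality gives $\dot Q(t)\ge\delta$, and $Q(t)\ge Q(s)$ for all $s\le t$. In particular $\hat a(t)>\tilde a(t)$, so some species $i$ has
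$$\hat x_i(t)<\tilde x_i(t). \tag{14}$$

For this species, $\omega:=f_i'(b)$ is nonnegative and nondecreasing in time. By Eq. (13) and integration by parts, every $s\in[-c,t]$ satisfies
$$\int_s^t[f_i(\hat a)-f_i(\tilde a)]\,dr\ \ge\ \omega(s)[Q(t)-Q(s)]+\int_s^t[Q(t)-Q(r)]\,d\omega(r)\ \ge\ 0. \tag{15}$$

Let $z$ solve Eq. (12) for species $i$, with the prescribed input $\hat a$ and initial value $z(-c)=\tilde x_i(-c)$. The input vanishes at negative times, so $z(0)\le e^{-c}x_i(0)\le\hat x_i(0)$. Thus $z\le\hat x_i$ at later times, and Eq. (14) gives $z(t)<\tilde x_i(t)$. Let $s$ be the last time before $t$ at which $z=\tilde x_i$.

Let $\xi$ be an antiderivative of $1/h_i$. It is finite along both trajectories. This is clear if $h_i(0)>0$. If $h_i(0)=0$, then $\tilde x_i(t)>0$ and uniqueness force both trajectories to stay positive.

In this coordinate, Eq. (12) reads
$$\frac{d}{dt}\xi(x_i)=f_i(a)-k(x_i),\qquad k(x):=\frac{d_i(x)+x}{h_i(x)}.$$
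The function $k$ is nondecreasing by our assumptions. Since $z<\tilde x_i$ on $(s,t]$,
$$0>\xi(z(t))-\xi(\tilde x_i(t))\ge\int_s^t[f_i(\hat a)-f_i(\tilde a)]\,dr.$$
This contradicts Eq. (15). Hence $Q(\tau)\le0$, which implies
$$\hat U(\tau)\le U(\tau+c)+\frac1K\Big[c\mu^2+\int_0^\tau(b-\hat a)^2dt\Big]. \tag{16}$$
Taking $K=\infty$ proves the lemma for family B.

#### The initial transient in family C

It remains to bound the integral in Eq. (16) by $\Theta X_0$. Only one run is involved, so we drop the hats. If $X(0)=0$, the integral vanishes.

Otherwise, let $q_i=x_i/X$ and $g_i=f_i(a)-\kappa_i$. Put $\bar g=\sum_iq_ig_i$ and $\sigma=\sum_iq_if_i'(a)$. Differentiation gives a form of Fisher's fundamental theorem:
$$\dot a=X(1-\bar g),\qquad \dot{\bar g}=\operatorname{Var}_q(g)+\sigma\dot a. \tag{17}$$
Consequently, $(1-\bar g)\exp\int_0^t\sigma X\,ds$ is nonincreasing. There is therefore a time $t_1\in[0,\tau]$ such that $a$ strictly increases before $t_1$ and is nonincreasing afterwards. Thus $b=m:=a(t_1)$ before $t_1$, and $b=a$ afterwards. We may assume that $t_1>0$.

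Put $\nu=\mu/\Theta\le1$. Equation (4), with lower endpoint zero, gives $f_i'(a)\ge\nu f_i(a)/a$. Hence $\sigma\ge\nu\bar g/a$, and Eq. (17) shows that $\bar g\,a^{-\nu}$ is nondecreasing on $(0,t_1]$. Since $\bar g(t_1)\le1$, on this interval
$$\bar g\le(a/m)^\nu\le1-\nu\,\frac{m-a}{m}\le1-\frac{m-a}{\Theta}.$$
Also $X=\mu-a\ge m-a$, so $\dot a\ge(m-a)^2/\Theta$. Integrating,
$$\int_0^{t_1}(m-a)^2dt\le\Theta\,[m-a(0)]\le\Theta X_0.$$
This completes the proof of Lemma 1. ∎

### Derivation of the general bound, Theorem 1

#### Choosing an uninformed mixture

**Lemma 2.** *Let $u_{\varepsilon,y}$ be finite when $\pi_{\varepsilon,y}>0$ and equal to $-\infty$ otherwise. For a probability vector $\lambda$, put $v_\varepsilon(\lambda)=\max_y(u_{\varepsilon,y}+\ln\lambda_y)$. Then*
$$\Delta:=\sum_{\varepsilon,y}\pi_{\varepsilon,y}u_{\varepsilon,y}-\max_\lambda\sum_\varepsilon\pi_\varepsilon v_\varepsilon(\lambda)\le\min\Big\{H_\pi(Y),\ I_\pi+2.57\sqrt{I_\pi}\Big\}.$$

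*Proof.* The choice $\lambda_y=\pi_y$ gives $\Delta\le H_\pi(Y)$.

For the other bound, let $\lambda^*$ be a maximizer. It exists by upper semicontinuity, and every $v_\varepsilon^*:=v_\varepsilon(\lambda^*)$ is finite. Put $g_{\varepsilon,y}=u_{\varepsilon,y}-v^*_\varepsilon$.

Fix $y$ and $s\in\mathbb R$, and let $\rho=1/(1+e^s)$. Form $\lambda$ by multiplying $\lambda^*$ by $1-\rho$ and adding weight $\rho$ at $y$. Then
$$v_\varepsilon(\lambda)\ge\max\{v_\varepsilon^*+\ln(1-\rho),\ u_{\varepsilon,y}+\ln\rho\}=v^*_\varepsilon-\ln(1+e^{-s})+(g_{\varepsilon,y}-s)_+.$$
Optimality of $\lambda^*$ therefore implies
$$\sum_\varepsilon\pi_\varepsilon(g_{\varepsilon,y}-s)_+\le\ln(1+e^{-s}).$$
For $0<\theta<1$, multiply by $\theta^2e^{\theta s}$ and integrate over $s\in\mathbb R$. This gives
$$\sum_\varepsilon\pi_\varepsilon e^{\theta g_{\varepsilon,y}}\le\theta\int_{-\infty}^\infty\frac{e^{\theta s}}{1+e^s}\,ds=\Gamma(1+\theta)\Gamma(1-\theta).$$
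The logarithm of the right side is $\sum_{j\ge1}\zeta(2j)\theta^{2j}/j\le\zeta(2)\theta^2/(1-\theta)$. Applying Eq. (10) to $\theta g$ yields
$$\Delta\le\frac{I_\pi}{\theta}+\frac{\zeta(2)\,\theta}{1-\theta}.$$
The infimum over $\theta$ is $I_\pi+2\sqrt{\zeta(2)I_\pi}$, and $2\sqrt{\zeta(2)}<2.57$. ∎

Now set $u_{\varepsilon,y}=J_\varepsilon(\boldsymbol x^y)/w_\varepsilon$ on the support of $p$. The mixture $\boldsymbol x^\lambda=\sum_y\lambda_y\boldsymbol x^y$ belongs to $\mathcal X$ and dominates $\lambda_y\boldsymbol x^y$. For runs that occur, $U(\tau+c)\le U(\tau)+c\,\bar a_\varepsilon$. Applying Lemma 1 with $c=-\ln\lambda_y$ and maximizing over $y$ gives
$$J_\varepsilon(\boldsymbol x^\lambda)\ge w_\varepsilon v_\varepsilon(\lambda)-\Theta X_0/K.$$
Averaging over $p_\varepsilon$ yields $G\le\bar w\Delta+\Theta X_0/K$. This proves Eqs. (7) and (8).

#### The additive bound, Eq. (9)

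Measure concentrations so that $\mu=1$. In a fixed environment, take $M$ from Eq. (11) and define
$$\Lambda(s):=1+\int_0^se^{-r}M'(r)\,dr.$$
This function is nondecreasing in $s$ and affine in the inoculum.

Production up to time $t$ is $J(t)=t-U(t)$. Using $X=e^{-t}M(U)$ and $a=1-X$, we find
$$\frac{d}{dt}\,e^{J-a}=e^{-a}\,\frac{d}{dt}\Lambda(U).$$
Since $0\le a\le1$, integration gives $e^{-1}\Lambda(U)\le e^{J-a}\le\Lambda(U)$. Hence $|J-\ln\Lambda(U)|\le1$.

Let bars refer to the inoculum $\sum_yp_y\boldsymbol x^y$, and evaluate all runs at time $\tau$. If $J_y>\bar J$, then $U_y<\bar U$, so $\Lambda_y(U_y)\le\Lambda_y(\bar U)$. In every case, therefore,
$$e^{J_y-\bar J}\le1+e^2\,\frac{\Lambda_y(\bar U)}{\bar\Lambda(\bar U)}.$$
The average of the right side over $p_y$ is $1+e^2$. Equation (10), applied to $p$, gives $G\le I+\ln(1+e^2)<I+2.13$. ∎

### Linearity and sharpness, Theorem 2

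In the examples below, $\mathcal X$ consists of all inocula with total concentration $X_0$, unless stated otherwise.

#### Part (a): two rate constants

Fix an environment. If all rates are equal, production does not depend on the inoculum. Otherwise, call the rates $\eta>\eta'\ge0$, and let $q$ be the fraction of the inoculum with rate $\eta$.

Put $v=e^{-\eta U}\in(0,1]$, $\beta=1-\eta'/\eta$ and $\gamma(t)=\eta X(0)e^{-t}$. Equation (11) becomes
$$\dot v=-\eta\mu v+\gamma\,[q+(1-q)v^\beta],\qquad v(0)=1.$$
The derivatives $v_1=\partial_qv$ and $v_2=\partial_q^2v$ start at zero. With $k=-\eta\mu+\gamma(1-q)\beta v^{\beta-1}$, they obey
$$\dot v_1=kv_1+\gamma(1-v^\beta),$$
$$\dot v_2=kv_2-\gamma\big[2\beta v^{\beta-1}v_1+(1-q)\beta(1-\beta)v^{\beta-2}v_1^2\big].$$
The first equation gives $v_1\ge0$, and the second then gives $v_2\le0$.

Thus $e^{J_\varepsilon/w_\varepsilon}$, which is proportional to $v(\tau)$, is concave in the inoculum. For $\bar{\boldsymbol x}=\sum_y\pi_y\boldsymbol x^y$, it follows that
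$$\sum_y\pi_y\exp\frac{J_\varepsilon(\boldsymbol x^y)-J_\varepsilon(\bar{\boldsymbol x})}{w_\varepsilon}\le1.$$
Equation (10) gives $G\le\bar wI_\pi$. ∎

#### Part (b): three species

Take $\mu=X_0=1$ and $\tau=\ln4$. Let the rate constants be $k(\ln7,0,\ln3)$ in environment 1 and $k(0,\ln7,\ln5)$ in environment 2, where $k$ will be large. For an inoculum $q$, put $D_\varepsilon(q)=kU_\varepsilon(\tau)$. Then $X=e^{-t}M_\varepsilon(kU)$, where
$$M_1(s)=q_17^s+q_2+q_33^s,\qquad M_2(s)=q_1+q_27^s+q_35^s.$$

Since $X(\tau)\le1$, we have $D_\varepsilon\le s_\varepsilon$ whenever $M_\varepsilon(s_\varepsilon)=4$. Both $q=(\frac12,\frac12,0)$ and $q=(\frac14,0,\frac34)$ give $(s_1,s_2)=(1,1)$. Moving along the corresponding edges of the simplex moves $(s_1,s_2)$ in the directions
$$\pm(-1,1)\qquad\text{and}\qquad\pm\Big(\frac{-1}{7\ln7+9\ln3},\ \frac1{15\ln5}\Big).$$
These are not parallel, because $7^73^9\ne5^{15}$. For every distribution $(p_1,p_2)$, some $q$ therefore has $p_1s_1+p_2s_2<1$. By compactness, there is $\delta\in(0,1)$, independent of $p$ and $k$, such that
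$$\min_q\,(p_1D_1+p_2D_2)\le1-\delta. \tag{18}$$

On the other hand, $M_1(1)+M_2(1)=8$ for every $q$. In an environment with $M_\varepsilon(1)\le4$, Jensen's inequality gives $M_\varepsilon(s)\le4^s$ on $[0,1]$. If $D_\varepsilon\le1-\delta$ there, then
$$D_\varepsilon=k\int_0^\tau a\,dt\ge k\int_{(1-\delta)\ln4}^{\ln4}\big(1-4^{1-\delta}e^{-t}\big)dt.$$
Fix $k$ so large that the right side exceeds 1. We then have a contradiction, so
$$\max(D_1,D_2)>1-\delta\quad\text{for every }q. \tag{19}$$

By Eqs. (18) and (19), no optimal uninformed inoculum has $D_1=D_2$. Consider the set of $p_1\in[0,1]$ for which some optimum has $D_1<D_2$, and the set for which some optimum has $D_1>D_2$. Both are closed, because limits of optima are optimal, and together they cover $[0,1]$. The point $1$ lies only in the first set, and $0$ lies only in the second. Hence they intersect at an interior point.

At that distribution, two optimal inocula $q,q'$ have production differences $\Delta_\varepsilon=J_\varepsilon(q)-J_\varepsilon(q')$ that are not both zero. Let $Y=1$ with conditional probability $\frac12+u\operatorname{sgn}\Delta_\varepsilon$. Use $q$ when $Y=1$ and $q'$ otherwise. Then
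$$G=u\sum_\varepsilon p_\varepsilon|\Delta_\varepsilon|.$$
Reweighting does not change the conditional law of $Y$. Its Kullback–Leibler divergence from a fair bit is at most $4u^2$, so $I_\pi\le4u^2$. ∎

#### Part (c): the leading coefficient

Take $n$ equiprobable environments and $Y=E$. In environment $\varepsilon$, only species $\varepsilon$ replicates, with $f(a)=\eta a/(1+a/K)$. Fix $a^*\in(0,\mu)$, choose $\eta$ so that $f(a^*)=1$, and set $X_0=\mu-a^*$. The informed strategy seeds only the correct species and keeps $a=a^*$.

For uninformed fractions $q_\varepsilon$, we have $a\ge a^*$ throughout, so $x_\varepsilon$ is nondecreasing. Let $D_\varepsilon=\int_0^\tau(a-a^*)dt\ge0$ be the lost production, and fix $\delta\in(0,1)$.

If $x_\varepsilon(\tau)\ge(1-\delta)X_0$, concavity of $f$ gives
$$f'(a^*)D_\varepsilon\ge\ln\frac{x_\varepsilon(\tau)}{x_\varepsilon(0)}\ge\ln\frac{1-\delta}{q_\varepsilon}.$$
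Otherwise, $a-a^*\ge X_0(\delta-e^{-t})$, so $D_\varepsilon\ge X_0(\delta\tau-1)$.

The mean of $\ln(1/q_\varepsilon)$ is at least $\ln n$. Letting $\tau\to\infty$ and then $\delta\to0$ gives
$$\liminf_{\tau\to\infty}G\ge\frac{\ln n}{f'(a^*)}=a^*\Big(1+\frac{a^*}{K}\Big)\ln n.$$
Finally, let $a^*\to\mu$. ∎

### Counterexamples, Theorem 3

In each example, the species form two symmetric groups, labeled 0 and 1. The environment determines a fair bit $y$, which names the useful group.

An optimal uninformed inoculum places at least half of its mass on one group. By symmetry, we take this to be group 1. An informed strategy can copy this inoculum when $y=1$. Thus $G$ is at least half of any improvement available when $y=0$, and we consider only that case.

#### Part (a): non-concave uptake

Since $f$ is not concave, it is strictly convex on some interval $[a_0,a_2]\subset(0,\mu)$. Fix $a_1\in(a_0,a_2)$ and define
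$$s_j=\frac{f(a_j)/f(a_0)-1}{a_j-a_0},\qquad j=1,2.$$
Strict convexity gives $0<s_1<s_2$.

Each group has $n$ species, and the environment $(y,r)$ is uniform on $\{0,1\}\times\{1,\dots,n\}$. Species $i$ has rate constant $\eta_i=1/f(b_i)$, where its break-even concentration $b_i$ is

- $a_0$ for species $r$ of group $y$, which is the winner;
- $a_2$ for the other species of group $y$;
- $a_1$ for all species of the other group.

Set $X_0=\mu-a_2$. Below, $C$ denotes constants independent of $n$, $\tau$ and the inoculum.

Let $q_i=x_i/X$, $\bar\eta=\sum_iq_i\eta_i$ and $\bar g=\bar\eta f(a)$. Initially $\bar g\ge1$. Equation (17), which does not use concavity, shows that this persists. Thus $X$ is nondecreasing and $a\in[a_0,a_2]$. We also have
$$\dot{\bar\eta}=f(a)\operatorname{Var}_q(\eta),\qquad \int_0^\tau(\bar g-1)\,dt=\ln\frac{X(\tau)}{X_0}\le C.$$
It follows that
$$\sum_iq_i[\eta_if(a)-1]^2=f(a)^2\operatorname{Var}_q(\eta)+(\bar g-1)^2$$
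has time integral at most $C$. Since $f'$ is bounded away from zero, the Cauchy–Schwarz inequality gives
$$\int_0^\tau\sum_iq_i\,|a-b_i|\,dt\le C\sqrt\tau. \tag{20}$$

Put $D=\int_0^\tau(a-a_0)dt\ge0$ and $L=\int_0^\tau[f(a)/f(a_0)-1]dt$. Production equals $(\mu-a_0)\tau-D$, and the winner grows by the factor $e^L$.

The Lipschitz function $f(a)/f(a_0)-1-s_j(a-a_0)$ vanishes at $a_0$ and $a_j$. If the species with $b_i\in\{a_0,a_j\}$ hold at least half of the mass at all times, Eq. (20) therefore implies
$$|L-s_jD|\le C\sqrt\tau. \tag{21}$$

The informed strategy seeds group 0 uniformly. Equation (21) applies with $j=2$, and $L\le\ln n+C$. Hence
$$D\le\frac{\ln n}{s_2}+C(1+\sqrt\tau).$$

For the uninformed inoculum, Eq. (21) applies with $j=1$, because the total fraction of the slowest species never increases. The winner's fraction never decreases, and there are two cases.

- If it stays below $\frac12$, then $\bar\eta\le\frac12[1/f(a_0)+1/f(a_1)]$. Since $\bar g\ge1$, this gives $a\ge a_0+\delta$ for a fixed $\delta>0$, so $D\ge\delta\tau$.
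- Otherwise, $L\ge\ln[1/(2q_r(0))]$, where $q_r(0)$ is the winner's initial fraction.

Choose $\tau=(\ln n)/(\delta s_1)$. For all but a fraction $1/\ln n$ of the indices $r$, we have $q_r(0)\le(\ln n)/n$. For those indices, both cases give $D\ge(1-o(1))(\ln n)/s_1$. Therefore
$$G\ge\frac12\Big(\frac1{s_1}-\frac1{s_2}-o(1)\Big)\ln n\longrightarrow\infty.\qquad∎$$

#### Part (b): superlinear autocatalysis

Set $\mu=1$. Choose $X_0>0$ so small that $\rho:=2^{1-\ell}/(1-X_0)<1$. In environment $y$, species $y$ has $\eta=1/[(1-X_0)X_0^{\ell-1}]$, and the other species does not replicate.

The correct pure inoculum is stationary and produces $X_0\tau$. If the useful species starts at or below $X_0/2$, its net per-capita growth rate remains at most $\rho-1<0$. Both species then decay exponentially, and production stays bounded. Hence $G\ge X_0\tau/2-O(1)$. ∎

#### Part (c): two reactants

Let the two reactants have feed concentrations 1 and 9. Write $x$ for the useful species and $z$ for the other one. The dynamics are
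$$\dot x=x(a_1+a_2/9-1),\qquad \dot z=z(200a_1-1),$$
$$\dot a_1=1-a_1-a_1(x+200z),\qquad \dot a_2=9-a_2-a_2x/9.$$
Start from $a_1=1/4$, $a_2=27/4$ and $x+z=3$. The total solute is always 10. The pure inoculum $x=3$ is stationary and produces $3\tau$.

Now suppose that $z(0)\ge3/2$. All integrals below are over $[0,\tau]$. Since $z\le10$, integrating $\dot z/z$ gives $200\int a_1\le\tau+2$. The inequality $\frac{d}{dt}(z+a_1)\le1-(z+a_1)$ gives $\int z\le\tau+3$.

The variable $\chi=x+a_2-9$ starts negative and obeys $\dot\chi=a_1x-\chi$. Thus $\int\chi_+\le10\int a_1$. Writing $\dot x=a_1x+x(\chi-x)/9$ and integrating,
$$\int x^2\le190\int a_1+9x(0)\le\tau+16.$$
Since $x\le(1+x^2)/2$, we obtain $\int x\le\tau+8$. Total production is at most $2\tau+11$, so $G\ge(\tau-11)/2$. ∎

#### Part (d): direct conversion

We first consider two elementary species whose rate constants change at time $\tau/2$. Set $\mu=1$ and $X_0=3/4$. The useful species has rate $4$ and then $3/2$. The other species has rate $16$ and then $0$.

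With the correct pure inoculum, $X=3/4$ in the first half of the run and $X\ge1/3$ in the second. Production is at least $13\tau/24$.

If the other species starts at $3/8$ or more, the constraint $X\le1$ gives $U(\tau/2)\le\tau/32+1/16$. The useful species is then at most $e^{1/4-3\tau/8}$ at time $\tau/2$. Its later net growth rate is at most $1/2$, so it stays below $e^{1/4-\tau/8}$. Production is therefore at most
$$\frac\tau2+1+\frac\tau2\,e^{1/4-\tau/8}\le\frac\tau2+3.$$
This gives $G\ge\tau/48-3/2$.

We now reproduce this system with constant rates. Replace each species $j$ by a chain of stages $0,\dots,N$, with conversion to the next stage at rate $2N/\tau$. Stages below $N$ replicate with the early constant $\eta_j$, and stage $N$ replicates with the late constant $\eta_j'$. Only stage 0 may be seeded.

Let $T$ be a sum of $N$ independent exponential variables of rate $2N/\tau$. Summing the solution of the linear stage equations over conversion times gives
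$$X(t)=e^{-t}\sum_jx_j(0)\,\mathbb E\exp\big\{\eta_jU(t\wedge T)+\eta_j'[U(t)-U(t\wedge T)]\big\}.$$
The system with changing rates obeys the same formula with $T=\tau/2$.

Since $U$ is 1-Lipschitz, replacing $T$ by $\tau/2$ changes the right side by at most $C(\tau)\,\mathbb E|T-\tau/2|$. This tends to zero as $N\to\infty$. The right side is also Lipschitz in $U$, in the supremum norm on $[0,t]$, uniformly in $N$. Grönwall's inequality, applied to $\dot U=1-X$, shows that production converges uniformly over inocula. Taking $\tau$ large and then $N$ large makes $G$ arbitrarily large. ∎
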